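# Rational and Exact Alternative Theorems for SOS-Convex Inequalities and Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar and Li proved qualification-free theorems of the alternative for SOS-convex inequality systems. Their certificates have real coefficients and, for mixed strict and weak inequalities, form an infinite family indexed by a tolerance. We strengthen these theorems in two ways. For rational data, the certificates can be taken rational with no increase in degree. Moreover, an infeasibility certificate for a system of weak inequalities can be computed in time polynomial in the dense input length and the length of the shortest such certificate. For real data with consistent weak inequalities, the infinite family can be replaced by one polynomial identity with one auxiliary variable, and we determine the worst-case degree in that variable. The underlying fact is that an SOS-convex polynomial with minimum zero at the origin is comparable, in the sum of squares order, to a sum of even powers of independent linear forms. We give applications to robust optimization.

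**Keywords:** Theorems of the alternative, SOS-convexity, rational sums of squares, bit complexity, robust optimization

## 1 Introduction

The Farkas lemma certifies that a linear system has no solution by a single identity. For rational data, this identity is rational and can be found in polynomial time. Jeyakumar and Li [11] obtained a nonlinear counterpart. Let $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_p)$ consist of SOS-convex polynomials on $\mathbb R^n$, and let $A=\{x:h(x)\le0\}$ be nonempty. Their Theorem 2.6 says that no $x\in A$ makes all $g_i$ negative if and only if, for every $\epsilon>0$, there are $\mu$ in the unit simplex and $\lambda\ge0$ such that
$$\mu^Tg+\lambda^Th+\epsilon\ \text{ is a sum of squares.}\tag{1.1}$$
Guo, Guo and Li [9] recently gave alternative theorems with real sum of squares certificates for certain nonconvex and semi-infinite systems.

Our aim is to recover the other features of the Farkas lemma: rationality, efficient construction, and a single identity.

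Rationality is not automatic, since a rational polynomial can be a sum of squares over $\mathbb R$ but not over $\mathbb Q$ [18]. Rounding methods [14] need a positive definite Gram matrix, such as those obtained in [5] for strongly regularized polynomials. The polynomial-time weak membership test of [7] allows all coefficients to be perturbed, and certificates with constraints can need exponentially many bits [13]. Slot, Steurer and Wiedmer minimize convex polynomials over polyhedra in polynomial time, and they note that polynomial-time solvability of the semidefinite programs for SOS-convex problems had not been examined [20, Section 1.4].

Exact duals in auxiliary matrix variables are known for semidefinite programs [12, 15]. We seek instead an identity that keeps the Lagrangian form of (1.1).

**Contributions.** We first prove a separable normal form for SOS-convex polynomials in the sum of squares order (Theorem 2.6). An effective variant shows that every strictly positive SOS-convex polynomial over $\mathbb Q$ is a sum of squares over $\mathbb Q$ (Theorem 2.9).

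We then show that, for rational data, Theorems 2.5 and 2.6 of [11] hold with rational certificates (Theorems 2.10 and 2.11). Near-optimal rational certificates are computable in polynomial time for unconstrained minimax problems and for one objective over a polyhedron. This answers the point raised in [20] for the sum of squares side of these programs. The dimension and the degree are part of the input, which is encoded densely. With nonlinear constraints, the running time also depends on the logarithm of the size of the multipliers, and this cannot be avoided.

Finally, we replace the family (1.1) by one real identity, whose degree in an auxiliary variable is at most the product $\kappa$ of the $\min\{n,p\}$ largest constraint degrees (Theorem 2.11). This bound is sharp for every list of degrees. The proof combines the normal form with classical facial reduction [4]. The corresponding exponent $1/d^n$ for pointwise error bounds, asked for in [3], was proved in [6]. What is new here is the sum of squares identity.

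Section 2 contains the alternative theorems. Sections 3 and 4 apply them to robust scalar and multi-objective programs. The Appendix computes the multipliers.

## 2 Rational and Exact Alternative Theorems for SOS-convex Systems

We start with notation and known facts. Let $\Delta_m$ be the unit simplex in $\mathbb R^m$. The cone of sums of squares is denoted by $\Sigma^2$; its part of any bounded degree is closed. For polynomials $\phi,\psi$, write $\phi\preceq\psi$ if $\psi-\phi\in\Sigma^2$, jointly in all variables that occur. For $\psi\succeq0$, write $\phi\lesssim\psi$ if $\phi\preceq C\psi$ for some $C>0$. Write $\phi\asymp\psi$ if both $\phi\lesssim\psi$ and $\psi\lesssim\phi$. These relations are preserved by polynomial substitutions. In one variable, $\preceq$ is the pointwise order.

In algorithmic statements, a polynomial of degree at most $d$ is given by all its $\binom{n+d}{d}$ coefficients in binary. SOS-convexity is a promise, and no certificate of it is supplied. The letter $K$ denotes a number between $1$ and $2^{\mathrm{poly}(\text{input length})}$, which may change between occurrences.

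**Definition 2.1. (SOS-convexity [10])** *A polynomial $f$ is SOS-convex if $\nabla^2f=HH^T$ for some polynomial matrix $H$. We call it centered if, in addition, $f(0)=0$ and $\nabla f(0)=0$.*

By [1, Theorem 3.1], SOS-convexity is equivalent to $f(x)\succeq f(y)+\nabla f(y)^T(x-y)$. Hence centered polynomials are sums of squares. Averaging this inequality at a barycenter gives
$$f\Big(\sum_i\theta_ix^i\Big)\preceq\sum_i\theta_if(x^i)\qquad(\theta\in\Delta_k).\tag{2.1}$$
Every SOS-convex polynomial is the sum of a constant, a linear form and a centered polynomial.

**Lemma 2.2.**

(a) [2] *A convex polynomial that is bounded below on a nonempty set defined by finitely many weak convex polynomial inequalities attains its infimum there.*

(b) [10], [11, Remark 2.3] *A nonnegative SOS-convex polynomial is a sum of squares.*

(c) [11, Theorem 2.5] *If an SOS-convex system $f_1\le0,\dots,f_m\le0$ has no solution, then $\inf_x\lambda^Tf(x)>0$ for some $\lambda\in\Delta_m$.*

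(d) [17, Theorems 21.1 and 21.2] *Let $W$ be a nonempty convex set. Let finitely many functions $u_i$ be convex and $v_j$ be affine on $W$, with all $v_j\le0$ at some point of $\operatorname{ri}W$. Suppose no point of $W$ has all $u_i<0$ and all $v_j\le0$. Then some nonnegative combination of these functions, with a nonzero coefficient on some $u_i$, is nonnegative on $W$.*

**Remark 2.3. (Zeros of convex polynomials)** Let $D$ be a nonnegative convex polynomial with $D(0)=0$. Its zero set $Z(D)$ is convex. It is a subspace, because a polynomial that vanishes on a segment vanishes on the whole line. For $v\in Z(D)$ we have $0\le D(x+\tau v)\le D(2x)/2$ for all $\tau$, so $D(x+v)=D(x)$.

We write $E(D)$ for the space of linear forms vanishing on $Z(D)$, and $D_j$ for the homogeneous part of $D$ of degree $j$.

**Lemma 2.4. (Scaling and polarization)** *There are constants $1\le C_d\le2^{\mathrm{poly}(d)}$ such that every centered $D$ of degree at most $d$ satisfies:*

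(i) *$D(\theta x)\lesssim D(x)$ for each $\theta\in\mathbb R$;*

(ii) *$D(x+y)\preceq C_d(D(x)+D(y))$;*

(iii) *$\nabla D_j(y)^Tx\preceq C_d(D(x)+D(y))$ for every $j$.*

*Proof.* We may assume $d\ge2$. Put $q(r,x)=x^T\nabla^2D(rx)x\succeq0$. Taylor's formula gives $D(\theta x)=\int_0^\theta(\theta-r)q(r,x)\,dr$. By the Riesz representation theorem, there is a polynomial $k_\theta$ such that
$$\int_0^\theta(\theta-r)\phi(r)\,dr=\int_0^1(1-r)k_\theta(r)\phi(r)\,dr\qquad(\deg\phi\le d-2).$$
For $C\ge\max_{[0,1]}|k_\theta|$, we obtain
$$CD(x)-D(\theta x)=\int_0^1(1-r)(C-k_\theta(r))q(r,x)\,dr\in\Sigma^2.$$
This proves (i). For integers $0\le\theta\le2d$, the coefficients of $k_\theta$ solve a rational linear system of size $\mathrm{poly}(d)$, so we can take $C\le2^{\mathrm{poly}(d)}$. By (2.1),
$$0\preceq D(sx+ty)\preceq\tfrac12\big(D(2sx)+D(2ty)\big)\preceq C\big(D(x)+D(y)\big)$$
for $s,t\in\{0,\dots,d\}$. This includes (ii). The coefficient of $st^{j-1}$ in $D(sx+ty)$ is $\nabla D_j(y)^Tx$. Lagrange interpolation on this grid therefore gives (iii). □

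**Lemma 2.5. (Extracting a power)** *Let $D$ be centered of degree at most $d$. Let $b\ge2$ be even, $\eta\in\{0,1\}$ and $c\ge1$. If $y\in\mathbb R^n$ satisfies $D(\tau y)\le c(\eta+\tau^b)$ for all $\tau$, then the linear form $z(x)=\nabla D_b(y)^Tx$ satisfies*
$$z^b\preceq(2cC_d)^b(\eta+D).$$

*Proof.* Put $\theta=1/(2cC_d)$, and substitute $\theta z(x)y$ for the second variable in Lemma 2.4(iii). This gives
$$\theta^{b-1}z^b\preceq C_d(D+c\eta+c\theta^bz^b)\preceq cC_d(D+\eta)+\tfrac12\theta^{b-1}z^b.$$
Rearranging proves the claim. □

We can now prove the normal form. The filtration by order of vanishing used below appears in the local, pointwise study of convex functions by Schulz [19].

**Theorem 2.6. (Separable normal form)** *For every centered $D$, there are a basis $z_1,\dots,z_r$ of $E(D)$ and even integers $2\le a_i\le b_i\le\deg D$ such that*
$$D\asymp\sum_{i=1}^r\big(z_i^{a_i}+z_i^{b_i}\big).$$

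*Proof.* A form $F(u)$ of even degree $e$ is a linear combination of $e$-th powers of linear forms. Applying (2.1) to $\tau^e$ therefore gives
$$\pm F(u)\lesssim\sum_iu_i^e.\tag{2.2}$$

By Remark 2.3 we may assume $Z(D)=\{0\}$. We use induction on $n$, the case $n=0$ being trivial. For $y\ne0$, let $a(y)$ and $b(y)$ be the order at $0$ and the degree of $\tau\mapsto D(\tau y)$. Both are even and at least $2$, and $D(\tau y)\asymp\tau^{a(y)}+\tau^{b(y)}$.

[Case 1: $a(y)=b(y)=b$ for some $y\neq0$.] Lemma 2.5 with $\eta=0$ and Euler's identity give a linear form $z$ with $z(y)=1$ and $z^b\lesssim D$. Put $\pi x=x-z(x)y$. By Lemma 2.4(ii),
$$D(\pi x)\lesssim D(x)+z^b\lesssim D(x)\lesssim D(\pi x)+z^b.$$
Thus $D\asymp z^b+D\circ\pi$, and we apply the induction hypothesis on $\ker z$.

For a form, Case 1 occurs at every step. Together with (2.2), this already proves
$$F(u)\asymp\sum_iu_i^e\quad\text{for every positive definite SOS-convex form $F$ of degree $e\ge2$.}\tag{2.3}$$

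[Case 2: $a(y)<b(y)$ for all $y\ne0$.] By Lemma 2.4(ii), the sets $\{y:a(y)\ge k\}\cup\{0\}$ and $\{y:b(y)\le k\}\cup\{0\}$ form two chains of subspaces. Two such chains have a common adapted basis. In the corresponding coordinates, there are $a_i<b_i$ with
$$a(y)=\min\{a_i:y_i\ne0\},\qquad b(y)=\max\{b_i:y_i\ne0\}.\tag{2.4}$$
Put $N=\sum_i(x_i^{a_i}+x_i^{b_i})$. Lemma 2.4(ii) gives $D\lesssim N$. Suppose that $N\lesssim D$ fails.

The vector space $I=\{\phi:\pm\phi\lesssim N\}$ is finite-dimensional. It is invariant under diagonal scalings of the variables, so it is spanned by monomials. The point $N$ is interior to the cone $I\cap\Sigma^2$ in $I$, whereas $D$ lies on its boundary. Hence there is a nonzero linear functional $L_0$ on $I$, nonnegative on this cone, with $L_0(D)=0$.

Let $e$ be the largest degree of a monomial in $I$ on which $L_0$ is nonzero, and put
$$L(\phi)=\lim_{\tau\to\infty}\tau^{-e}L_0\big(\phi(\tau x)\big).$$
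Then $L$ is nonzero, is nonnegative on $I\cap\Sigma^2$, and vanishes on monomials of degree other than $e$. Lemma 2.4(i) gives $L(D)=0$. Since $N$ is an interior point, $L(N)>0$. In particular, $e=2k$ for some $k\ge1$.

Split $x=(u,v,w)$, where $u$ collects the variables with $a_i=e$ and $v$ those with $b_i=e$. By (2.1),
$$\Phi(r,s,t)=L\big(D(ru,sv,tw)\big)$$
is a nonnegative convex polynomial, homogeneous of degree $e$. It vanishes at $(1,1,1)$. It also vanishes at $(0,0,1)$, because $D(0,0,w)\lesssim N(0,0,w)$ and $L(N(0,0,w))=0$. Remark 2.3 now gives
$$\Phi(r,s,t)=c(r-s)^e.$$

We claim that $c=0$. This is clear if $u$ or $v$ is empty. Otherwise, take multi-indices with $|\alpha|=k+1$ and $|\beta|=k-1$. By (2.2) and $a_i<b_i$,
$$\pm2u^\alpha v^\beta\preceq u^{2\alpha}+v^{2\beta}\lesssim\sum_iu_i^{e+2}+\sum_iv_i^{e-2}\preceq N.$$
Since $L(u^{2\alpha}+v^{2\beta})=0$, we get $L(u^\alpha v^\beta)=0$. So the coefficient of $r^{k+1}s^{k-1}$ in $\Phi$ is zero, which proves the claim.

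It follows that $L$ vanishes on $D_e(u,0,0)$ and on $D_e(0,v,0)$. By (2.4), these forms are positive definite in $u$ and $v$ respectively, and
$$D_e(u,0,0)=\lim_{\tau\to0}\tau^{-e}D(\tau u,0,0),\qquad D_e(0,v,0)=\lim_{\tau\to\infty}\tau^{-e}D(0,\tau v,0).$$
Both are therefore SOS-convex. By (2.3), $L(N)=L(\sum_iu_i^e+\sum_iv_i^e)=0$, a contradiction. □

**Corollary 2.7. (Comparison principle)** *If $D$ and $D'$ are centered and $D'\le D$ pointwise, then $CD-D'$ is a sum of squares for some $C>0$.*

*Proof.* Take $z_i$ from Theorem 2.6 and vectors $v_i$ with $z_j(v_i)=\delta_{ij}$. Since $Z(D)\subseteq Z(D')$, we have $D'(x)=D'(\sum_iz_iv_i)\lesssim\sum_iD'(z_iv_i)$. Comparison in one variable gives $D'(z_iv_i)\lesssim z_i^{a_i}+z_i^{b_i}\lesssim D$. □

For rational certificates, we need only the behavior at infinity, but with controlled constants.

**Lemma 2.8. (Effective normal form at infinity)** *Given a centered $D\in\mathbb Q[x]$ of degree at most $d$, one can compute in polynomial time a rational basis $z_1,\dots,z_r$ of $E(D)$ and even integers $2\le b_i\le d$ such that $N=1+\sum_iz_i^{b_i}$ satisfies*
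$$N\preceq K(1+D),\qquad D\preceq KN.$$

*Proof.* We may assume that $D$ is nonzero and has integer coefficients. Let $H$ be the sum of their absolute values. For even $b$, consider the subspace $V_b=\{y:\deg_\tau D(\tau y)\le b\}$. We have $V_{\deg D}=\mathbb R^n$ and $V_0=Z(D)$.

For $b\ge2$, the restriction of $D_b$ to $V_b$ is a nonnegative convex form with zero set $V_{b-2}$. Remark 2.3 and Euler's identity give
$$V_{b-2}=\{x\in V_b:\nabla D_b(y)^Tx=0\ \text{ for all }y\in V_b\}.\tag{2.5}$$
By descending induction, all $V_b$ are rational subspaces.

We next bound their size. Let $\Gamma_b=V_b\cap\mathbb Z^n$. If $x\in\Gamma_b\setminus V_{b-2}$, its projection $x'$ onto $V_{b-2}^\perp$ satisfies
$$1\le D_b(x)=D_b(x')\le H\|x'\|^b.$$
So the projected lattice has no nonzero vector shorter than $1/H$. Its rank is $r_b=\dim V_b-\dim V_{b-2}$, and its determinant is $\det\Gamma_b/\det\Gamma_{b-2}$. By Minkowski's theorem, this determinant is at least $(H\sqrt n)^{-r_b}$. Consequently,
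$$\det\Gamma_b\le(H\sqrt n)^n\quad\text{for all }b.$$
By the Cauchy–Binet formula and Cramer's rule, the reduced echelon basis of each $V_b$ has polynomial size.

Compute these bases successively from (2.5). It suffices to let $y$ run over combinations of the basis of $V_b$ with nonnegative integer coefficients of sum at most $d$. There are at most $\binom{n+d}d$ such points, and they determine polynomials of degree at most $d$ on $V_b$. Select $r_b$ of them whose forms $z=\nabla D_b(y)^Tx$ induce a basis of $(V_b/V_{b-2})^*$, and give these forms the exponent $b$.

For each selected point, $D(\tau y)\le K(1+\tau^b)$. Lemma 2.5 therefore gives $N\preceq K(1+D)$.

By construction, $V_b$ is the common kernel of the forms with exponent greater than $b$. So the $z_i$ are a basis of $E(D)$, and any vectors $v_i$ with $z_j(v_i)=\delta_{ij}$ satisfy $v_i\in V_{b_i}$. Choose rational $v_i$ of polynomial size. Then
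$$D(x)=D\Big(\sum_iz_iv_i\Big)\preceq C_d^n\sum_iD(z_iv_i)\preceq KN.\qquad\square$$

**Theorem 2.9. (Rational sums of squares)** *Every strictly positive SOS-convex $F\in\mathbb Q[x]$ is a sum of squares in $\mathbb Q[x]$. Given $F$ and a rational $\eta>0$ with $F\ge\eta$, such a decomposition can be computed in polynomial time.*

*Proof.* A suitable $\eta$ exists by Lemma 2.2(a). Write $F=F(0)+\ell+D$, with $\ell$ linear and $D$ centered. Since $F$ is bounded below, $\ell\in E(D)$. Take $z_i$, $v_i$ and $N$ from Lemma 2.8 and its proof. Substituting $x=\sum_iz_iv_i$, we regard $F$ as a polynomial in $z$.

Fix $K_1$ with $N\preceq K_1(1+D)$. Inequalities in each single variable $z_i$ give $\pm2K_1\ell\preceq N+K$. Hence $N\preceq K(1+F)$ and $F\preceq KN$. By Lemma 2.2(b), $\eta\preceq F$. Therefore
$$N\preceq KF,\qquad F\preceq KN.\tag{2.6}$$

We now use the mediated sets of Reznick [16]. Let $S_0=\{0,\frac{b_1}2\mathbf e_1,\dots,\frac{b_r}2\mathbf e_r\}$, so that $N=\sum_{\beta\in S_0}z^{2\beta}$. Start with all lattice points of $\operatorname{conv}S_0$. Repeatedly delete any point outside $S_0$ that is not the midpoint of two distinct remaining points. Call the final set $S$. It is computed in polynomial time and has two properties.

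*First, $z^{2\beta}\preceq N$ for all $\beta\in S$.* Let $L$ be a linear functional that is nonnegative on sums of squares of degree at most $d$. If $2\beta=\beta'+\beta''$, then $2L(z^{2\beta})\le L(z^{2\beta'})+L(z^{2\beta''})$. Hence, among the maximizers of $L(z^{2\beta})$ over $S$, one of largest Euclidean norm lies in $S_0$. Thus $L(z^{2\beta})\le L(N)$ for all $\beta\in S$, and the claim follows by duality.

*Second, if $q^2\lesssim N$, then $q$ is supported on $S$.* Write $CN$ as a sum of squares that includes $q^2$, and let $T$ be the union of the supports of the squared polynomials. Comparing coefficients of $z^{2\beta}$ shows that every $\beta\in T\setminus S_0$ is the midpoint of two distinct points of $T$. Hence $T\subseteq\operatorname{conv}S_0$, and no point of $T$ is ever deleted.

By (2.6) and the first property, $F-K^{-1}\sum_{\beta\in S}z^{2\beta}$ is a sum of squares. By the second property, the squared polynomials are supported on $S$. So the rational affine space
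$$\mathcal G=\Big\{Q=Q^T:\ F=\sum_{\alpha,\beta\in S}Q_{\alpha\beta}z^{\alpha+\beta}\Big\}$$
contains a matrix with least eigenvalue at least $1/K$.

Every positive semidefinite $Q\in\mathcal G$ has trace at most $K$. To see this, integrate over $[0,1]^r$. The matrix $(\int z^{\alpha+\beta})_{\alpha,\beta\in S}$ is positive definite and rational of polynomial size, so its least eigenvalue is at least $1/K$.

Thus the positive semidefinite part of $\mathcal G$ lies in a ball of radius $K$ about the origin and contains a relative ball of radius $1/K$. Gaussian elimination gives an exact separation oracle for it. The ellipsoid method [8, Chapter 3] then finds a rational point of this set in polynomial time. An $LDL^T$ factorization writes $F$ as a positive rational combination of rational squares. Finally, the binary expansion of $ab$ writes a positive rational $a/b=ab/b^2$ as a sum of $O(\log(2ab))$ rational squares. □

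The next result strengthens [11, Theorem 2.5].

**Theorem 2.10. (Rational infeasibility certificate)** *Let $f_1,\dots,f_m\in\mathbb Q[x]$ be SOS-convex of degree at most $d$, and put $\nu=\inf_x\max_kf_k(x)$.*

(a) *Given a rational $\epsilon\in(0,1)$, one can in polynomial time either determine that $\nu=-\infty$, or compute rational $\lambda\in\Delta_m$, rational $\gamma\ge\nu-\epsilon$, and $q_i\in\mathbb Q[x]$ of degree at most $d/2$ with*
$$\lambda^Tf=\gamma+\sum_iq_i^2.\tag{2.7}$$

(b) *Either the system $f\le0$ has a real solution, or there is a rational identity (2.7) with $\lambda\in\Delta_m$ and $\gamma>0$, but not both. In the second case, such an identity can be computed in time polynomial in the input length and the length of the shortest one.*

*Proof.* (a) Proposition 5.1 either reports $\nu=-\infty$ or gives $\lambda$ and $\gamma\ge\nu-\epsilon$ with $\lambda^Tf-\gamma\ge\epsilon/4$. Apply Theorem 2.9. The degree bound holds because leading forms of squares cannot cancel.

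(b) The two statements clearly exclude each other. If there is no solution, then $\nu>0$ by Lemma 2.2(c). Run (a) with $\epsilon=\frac12,\frac14,\dots$ until $\gamma>0$. This happens at the latest when $\epsilon<\nu$, so the time is polynomial in the input length and $\log(2+1/\nu)$. Every certificate has $0<\gamma\le\nu$, and hence has length at least $\log_2(1/\nu)$. □

We now come to the main theorem. Let $\kappa$ be the product of the $\min\{n,p\}$ largest of the numbers $\max\{1,\deg h_j\}$. Let $\Lambda(\epsilon)$ be the infimum of $\|\lambda\|_1$ over all real certificates (1.1).

**Theorem 2.11. (Exact and rational alternative theorem)** *Let $g_1,\dots,g_m,h_1,\dots,h_p$ be SOS-convex polynomials on $\mathbb R^n$ of degree at most $d$, and let $A=\{x:h(x)\le0\}$ be nonempty. Then one and only one of the following is true:*

(1) *There is $x\in A$ with $g_i(x)<0$ for all $i$.*

(2) *There are $\mu\in\Delta_m$, polynomials $\lambda_j(t)$ of degree at most $\kappa-1$ with nonnegative coefficients, and $\sigma_0,\sigma_1\in\Sigma^2[x,t]$ such that*
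$$1+t\big(\mu^Tg(x)+\lambda(t)^Th(x)\big)=\sigma_0(x,t)+t\sigma_1(x,t),\tag{2.8}$$
*where $\sigma_0$ and $t\sigma_1$ have degree at most $d$ in $x$ and at most $\kappa$ in $t$.*

*If the data are rational, then (2) is equivalent to:*

(3) *For every rational $\epsilon>0$, there are rational $\mu\in\Delta_m$, rational $\lambda\ge0$ and $q_i\in\mathbb Q[x]$ with $\mu^Tg+\lambda^Th+\epsilon=\sum_iq_i^2$.*

*When (3) holds, its certificate can be computed in time polynomial in the length of $(g,h,\epsilon)$ and in $\log(2+\Lambda(\epsilon/2))$.*

*Proof.* [(2) or (3) ⇒ Not (1)] Setting $t=1/\epsilon$ in (2.8) and multiplying by $\epsilon$ gives (1.1). At a point $x$ as in (1), the polynomial in (1.1) is negative whenever $\epsilon<\min_i(-g_i(x))$.

[Not (1) ⇒ (2)] By Lemma 2.2(d), there is $\mu\in\Delta_m$ such that $G=\mu^Tg$ is nonnegative on $A$. By Lemma 2.2(a) and a translation, we may assume that $0\in A$ minimizes $G$ on $A$. Let $D^j$ be the centered part of $h_j$.

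*Step 1: facial reduction.* We construct $y^1,\dots,y^{s+1}\in\mathbb R_+^p$ and linear forms $z_{ki}$ such that
$$(y^k)^Th\succeq\ell_k+\sum_iz_{ki}^{a_{ki}}\quad(1\le k\le s),\qquad G+(y^{s+1})^Th\succeq\ell_{s+1}.\tag{2.9}$$
Here $\ell_k$ lies in the span of the $z_{k'i}$ with $k'<k$. The exponents are even, with $2\le a_{ki}\le e_k$ and $e_1\cdots e_s\le\kappa$.

At stage $k$, let $W$ be the common kernel of the forms already constructed. Initially $W=\mathbb R^n$, and we maintain $A\subseteq W$. Let $J$ be the set of indices $j$ for which $h_j$ is not affine on $W$.

Suppose that no point of $A$ has $h_j<0$ for all $j\in J$. Lemma 2.2(d) gives $y^k\ge0$ such that $(y^k)^Th\ge0$ on $W$ and the set $J_k=\{j\in J:y_j^k>0\}$ is nonempty. Since $0\in A$, the polynomial $(y^k)^Th$ vanishes at $0$. Its linear part $\ell_k$ therefore vanishes on $W$, and
$$(y^k)^Th\succeq\ell_k+D,\qquad D=\sum_{j\in J_k}y_j^kD^j.$$
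Put $e_k=\max_{j\in J_k}\deg h_j$. After rescaling, Theorem 2.6 gives a basis $(z_{ki})_i$ of $E(D)$ with $D\succeq\sum_iz_{ki}^{a_{ki}}$ and $a_{ki}\le e_k$.

The new common kernel $W\cap Z(D)$ contains $A$, since $D\le(y^k)^Th\le0$ on $A$. Every $h_j$ with $j\in J_k$ is affine on it. So the dimension drops at each stage, and the sets $J_k$ are disjoint. The construction thus stops after $s\le\min\{n,p\}$ stages, and $e_1\cdots e_s\le\kappa$.

When it stops, some $\hat x\in A$ has $h_j(\hat x)<0$ for all $j\in J$. Apply Lemma 2.2(d) on $W$, taking $G-G(0)$ and the $h_j$ with $j\in J$ as the functions $u_i$, and the other $h_j$ as the affine functions. Evaluation at $\hat x$ shows that the coefficient of $G-G(0)$ is positive. Hence $G-G(0)+(y^{s+1})^Th\ge0$ on $W$ for some $y^{s+1}\ge0$. As before, this polynomial vanishes at $0$, and its linear part $\ell_{s+1}$ vanishes on $W$. Since $G(0)\ge0$, this completes (2.9).

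*Step 2: combining the inequalities.* If $s=0$, then $\ell_1=0$ and (2.8) holds with $\sigma_0=1$. Otherwise, let $R$ be the number of forms $z_{ki}$. Choose $c>0$ such that $1/R+\tau+c\tau^{a_{ki}}\ge0$ for all $\tau,k,i$. Put $\kappa_k=e_k\cdots e_s$ and $\kappa_{s+1}=1$. We use the weights
$$\omega_{s+1}=t,\qquad\omega_k=c_k(t+t^{\kappa_k})\quad(1\le k\le s),$$
with constants $c_k>0$ chosen in decreasing order of $k$, as follows.

Expanding each $\ell_k$ in the earlier forms gives
$$\sum_{k=1}^{s+1}\omega_k\ell_k=\sum_{k,i}\rho_{ki}(t)z_{ki},$$
where $\rho_{ki}$ is a fixed linear combination of $\omega_{k+1},\dots,\omega_{s+1}$. Thus $\rho_{ki}^{a_{ki}}$ vanishes at $0$ and has degree at most $e_k\kappa_{k+1}=\kappa_k$. We can therefore take $c_k$ so large that $\omega_k-c\rho_{ki}^{a_{ki}}\ge0$ on $[0,\infty)$ for all $i$. A univariate polynomial that is nonnegative on $[0,\infty)$ lies in $\Sigma^2[t]+t\Sigma^2[t]$.

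Define
$$\lambda(t)=y^{s+1}+\sum_{k=1}^sc_k(1+t^{\kappa_k-1})y^k,$$
and let $\psi_k\in\Sigma^2[x]$ be the differences between the two sides in (2.9). Then
$$1+t\big(G+\lambda(t)^Th\big)=\sum_{k,i}\Big[\frac1R+\rho_{ki}z_{ki}+c(\rho_{ki}z_{ki})^{a_{ki}}\Big]+\sum_{k,i}\big(\omega_k-c\rho_{ki}^{a_{ki}}\big)z_{ki}^{a_{ki}}+\sum_{k=1}^{s+1}\omega_k\psi_k.$$
Each term on the right lies in $\Sigma^2[x,t]+t\Sigma^2[x,t]$, which gives (2.8). For $t\ge0$, both $\sigma_0$ and $t\sigma_1$ lie between $0$ and the left side. This gives the degree bounds.

[(2) ⇒ (3)] By (2), $\Lambda(\epsilon/2)$ is finite. Dividing any certificate (1.1) for $\epsilon/2$ by $1+\|\lambda\|_1$ shows that
$$\inf_x\max_{i,j}\{g_i(x)+\epsilon,\ h_j(x)\}\ge\frac{\epsilon}{2(1+\Lambda(\epsilon/2))}.$$
Within the stated time, the proof of Theorem 2.10(b) produces a rational identity
$$\sum_i\bar\mu_i(g_i+\epsilon)+\bar\lambda^Th=\gamma+\sum_iq_i^2,\qquad\bar\mu\ge0,\ \bar\lambda\ge0,\ \gamma>0.$$
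Evaluation at a point of $A$ shows that $\bar\mu\ne0$. Divide by $\sum_i\bar\mu_i$, and write the positive rational constants as sums of rational squares. □

**Example 2.12. (Sharpness)** We use the familiar chain of powers; see [3, Example 3.1]. Let $n,p\ge1$ and $r=\min\{n,p\}$. Let $d_1\ge\dots\ge d_p$ be positive integers, each equal to $1$ or even. These are the possible degrees of nonconstant convex polynomials. With $x_0=0$, put
$$g=-x_r,\qquad h_j=x_j^{d_j}-x_{j-1}\ \ (j\le r),\qquad h_j=x_1^{d_j}-1\ \ (j>r).$$
Then $0\in A$. By induction, $x_1,\dots,x_r\le0$ on $A$, so (1) fails.

Let $0<\epsilon\le\frac12$. Evaluate (1.1) at a point with $x_r=2\epsilon$ and $x_{j-1}=x_j^{d_j}$ for $2\le j\le r$. There $h_1=(2\epsilon)^\kappa$, and all other $h_j$ are nonpositive. Hence
$$\lambda_1\ge2^{-\kappa}\epsilon^{1-\kappa}.$$
So the degree $\kappa-1$ in (2) cannot be lowered for any list of degrees.

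For $n=p$, all $d_j=2$ and $\epsilon=\frac14$, every certificate has $\lambda_1\ge2^{2^n-2}$. So with binary output, the dependence of the running time on $\Lambda$ cannot be dropped.

**Remark 2.13. (Polyhedral constraints)** Suppose that the data are rational, $m=1$, the $h_j$ are affine, and $g\ge0$ on $A\ne\emptyset$. By [20, Theorem 1.1], $g$ has a minimizer on $A$ of norm at most $K$. Choose Karush–Kuhn–Tucker multipliers supported on linearly independent constraints. Cramer's rule and Lemma 2.2(b) give $\Lambda(\epsilon)\le K$ for all $\epsilon$, so the certificate in (3) is found in polynomial time. For a general rational SOS-convex objective bounded below on $A$, first subtract a lower bound within $\epsilon$ of the optimum, computed by [20, Corollary 1.2].

## 3 Exact SDP Duals for Robust Scalar Programs

Consider the robust problem
$$(RP)\qquad\inf_{x\in A}\max_{y\in B}f(x,y),\qquad f(x,y)=f_0(x)+\sum_{i=1}^qy_if_i(x).$$
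Here the $f_i$ and $h_j$ are SOS-convex of degree at most $d$, the set $A=\{x:h(x)\le0\}$ is nonempty, and $B\subseteq\mathbb R_+^q$ is a nonempty compact spectrahedron. The dual in [11, Theorem 3.4] has the same value as $(RP)$, but it need not be attained or even feasible at that value. Theorem 2.11 gives a dual that is attained, at the cost of a size that grows with $\kappa$.

**Theorem 3.1. (Dual attainment without qualifications)** *If $\inf(RP)$ is finite, then*
$$\inf(RP)=\max\Big\{\gamma:\ y\in B,\ \ 1+t\big(f(x,y)+\lambda(t)^Th(x)-\gamma\big)=\sigma_0+t\sigma_1\Big\},$$
*where $\lambda,\sigma_0,\sigma_1$ range as in Theorem 2.11(2). The right side is a semidefinite program.*

*Proof.* The identity is affine in $y$, $\gamma$, the coefficients of $\lambda$, and Gram matrices of $\sigma_0$ and $\sigma_1$. If it holds, dividing by $t$ and letting $t\to\infty$ gives $f(\cdot,y)\ge\gamma$ on $A$. So $\gamma\le\inf(RP)$.

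Conversely, the minimax theorem [17, Corollary 37.3.2] gives $\inf(RP)=\sup_{y\in B}\inf_{x\in A}f(x,y)$. By upper semicontinuity, the supremum is attained at some $\bar y$. Apply Theorem 2.11 to $g=f(\cdot,\bar y)-\inf(RP)$. □

## 4 Exact Conditions for Robust Multi-objective Programs

Let $F_l(x)=\max_{y\in B_l}f^l(x,y)$ for $l=1,\dots,m$, with $A$ and each pair $(f^l,B_l)$ as in Section 3. A point $\bar x\in A$ is a robust weak minimum if no $x\in A$ has $F_l(x)<F_l(\bar x)$ for all $l$. The following result replaces the family of identities in [11, Theorem 4.1] by one identity.

**Theorem 4.1. (Robust weak minima)** *A point $\bar x\in A$ is a robust weak minimum if and only if there are $y^l\in B_l$ such that Theorem 2.11(2) holds for $g_l=f^l(\cdot,y^l)-F_l(\bar x)$.*

*Proof.* [⇐] No point of $A$ makes all $g_l$ negative, and $g_l\le F_l-F_l(\bar x)$.

[⇒] Lemma 2.2(d) gives $\mu\in\Delta_m$ with $\sum_l\mu_l(F_l-F_l(\bar x))\ge0$ on $A$. The minimax argument of Theorem 3.1, applied on $\prod_lB_l$, gives $y^l\in B_l$ with $\mu^Tg\ge0$ on $A$. Thus statement (1) of Theorem 2.11 fails, and (2) holds. □

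## 5 Appendix: Computing the Multipliers

We now supply the step used in Theorem 2.10. Its first part is a dual form of the classical recession argument for convex polynomial systems; compare [2, 21]. The use of a quadratic minorant to bound minimizers follows [20].

**Proposition 5.1.** *In the setting of Theorem 2.10(a), one can in polynomial time either determine that $\nu=-\infty$, or compute rational $\lambda\in\Delta_m$ and $\gamma\ge\nu-\epsilon$ with $\lambda^Tf-\gamma\ge\epsilon/4$ on $\mathbb R^n$.*

*Proof.* The function $\varphi(\lambda)=\inf_x\lambda^Tf(x)$ is concave on $\Delta_m$ and is at most $\nu$. Applying Lemma 2.2(c) to $f_k-\gamma$, for each $\gamma<\nu$, shows that $\sup\varphi=\nu$.

Write $f_k=f_k(0)+\ell_k+D^k$, with $\ell_k$ linear and $D^k$ centered. Apply Lemma 2.8 to each $D^k$. For $J\subseteq\{1,\dots,m\}$, put
$$E_J=\sum_{k\in J}E(D^k),\qquad P_J=\Big\{\lambda\in\Delta_m:\ \operatorname{supp}\lambda\subseteq J,\ \sum_k\lambda_k\ell_k\in E_J\Big\}.$$
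If $\operatorname{supp}\lambda\subseteq J$, then $\lambda^Tf$ is affine on the common kernel of $E_J$. So if also $\varphi(\lambda)>-\infty$, then $\lambda\in P_J$.

Start with $J=\{1,\dots,m\}$. Using linear programming, replace $J$ by the union of the supports of the points of $P_J$, and repeat until $J$ is stable. Throughout, $P_J$ contains every $\lambda$ with $\varphi(\lambda)>-\infty$. If the final $P_J$ is empty, then $\nu=-\infty$. Otherwise, averaging solutions of linear programs gives $\lambda^0\in P_J$ with $\lambda_k^0\ge1/K$ for all $k\in J$.

Select a basis $w$ of $E_J$ from the forms supplied by Lemma 2.8 for $k\in J$. Then $\|w\|^2\le K(1+\sum_{k\in J}D^k)$. For $\lambda\in P_J$, the polynomial $\lambda^Tf$ depends only on $w$. If also $\lambda\ge\theta\lambda^0$ with $0<\theta\le1$, then
$$\lambda^Tf\ge\frac\theta K\|w\|^2-K(1+\|w\|).\tag{5.1}$$
In particular, $-K_0\le\varphi(\lambda^0)\le\nu\le\max_kf_k(0)\le K_0$ for some $K_0$ of the same size as $K$.

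Put $\theta=\epsilon/(8K_0)$ and $P=\theta\lambda^0+(1-\theta)P_J$. Concavity gives $\sup_P\varphi\ge\nu-\epsilon/4$. By (5.1), for every $\lambda\in P$ the minimum defining $\varphi(\lambda)$ is attained in one fixed box $\|w\|_\infty\le K$. Hence $\varphi$ is bounded in absolute value by $K$ and is $K$-Lipschitz on $P$.

For rational $\lambda\in P$, the ellipsoid method minimizes $\lambda^Tf$ over this box to any prescribed accuracy in polynomial time. An approximate minimizer $\tilde x$ gives a linear majorant $\lambda'\mapsto(\lambda')^Tf(\tilde x)$ of $\varphi$ that is nearly tight at $\lambda$. This is a weak separation oracle for the convex body
$$\{(\lambda,\xi):\ \lambda\in P,\ -K-1\le\xi\le\varphi(\lambda)\}.$$
In $\operatorname{aff}P\times\mathbb R$, this body contains a ball of radius $1/K$, because $P$ is a rational polytope of polynomial description size.

Weak separation yields weak optimization [8, Chapter 4]. Move the output to a nearest point of $P$ in the maximum norm, by linear programming. With sufficient accuracy, the Lipschitz bound then gives a rational $\lambda\in P$ with $\varphi(\lambda)\ge\nu-\epsilon/2$. One more approximate minimization gives a rational $\gamma$ with $\varphi(\lambda)-\epsilon/2\le\gamma\le\varphi(\lambda)-\epsilon/4$. □
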